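# Rounded Back-Projection: Compressed Sensing with Arbitrary Diffusion Priors from Structured Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion models serve as priors for instruments that take highly structured measurements, but a learned denoiser is certified only on signals corrupted by white Gaussian noise. Whether this certificate suffices for near-optimal compressed sensing from Fourier-type measurements has remained open. We show that it does for every matrix with the multiscale restricted isometry property, once the signal is modulated by polylogarithmically many random sign patterns. Our algorithm, *Rounded Back-Projection* (RBP), converts such measurements into a sample that is close in total variation to a Gaussian observation of the signal. It therefore works with any measurable denoiser. For an arbitrary bounded prior on $\mathbb R^d$ with log approximate covering number $K$, it attains the instance-optimal rate of $\widetilde O(K)$ modulated Fourier measurements, with nearly linear computation and polylogarithmically many denoiser calls. We also determine how much randomness the design needs. With $M$ measurements, for $M$ between about $K$ and $\sqrt{Kd}$, efficient black-box recovery requires $\widetilde\Theta(Kd/M)$ random bits.

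## 1. Introduction

Compressed sensing recovers a signal $x\in\mathbb R^d$ from far fewer than $d$ linear measurements by using prior knowledge. That knowledge is now often a diffusion model, which is a family of denoisers trained to remove white Gaussian noise. If the denoiser at noise level $\tau$ has error about $\sqrt k\,\tau$, the signal behaves as if it had $k$ degrees of freedom, and about $k$ measurements should suffice. Metzler et al. (2016) developed this principle for matrices with independent entries and left Fourier-type measurements open. These are the measurements that many instruments take and that can be processed in nearly linear time.

The difficulty is that training constrains a denoiser only on inputs distributed as $\mathcal N(x,\tau^2I)$. On a set of small Gaussian measure it may return anything. Back-projections of undersampled data lie in a finite union of proper subspaces, which has Gaussian measure zero. Distance preservation and matching of the first few moments do not remove this obstacle. An algorithm that is to work with every accurate denoiser must control the whole distribution of its queries.

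We introduce *Rounded Back-Projection* (RBP) for this purpose. The signal is multiplied by random signs and then measured by a fixed matrix $\Phi$, as in spread-spectrum imaging (Puy et al. 2012). RBP back-projects the residual and rounds each coordinate at random to one bit. It combines the bits from logarithmically many sign patterns into a Gaussian observation, denoises that observation, and repeats at half the noise level.

The central fact is that the rounded coordinates are almost independent in total variation, although they come from a few shared measurements. Before clipping, their centered moments are permanents of principal submatrices of $\Phi^\top\Phi-I$, multiplied by signal coordinates. A permanent is bounded by a power of the operator norm, and these operator norms are the restricted isometry constants of $\Phi$. The isometry constants at all sparsity levels therefore control the joint distribution.

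### 1.1. Contributions

The paper has three main results. First, we prove a decoupling theorem for every fixed matrix with the multiscale restricted isometry property. Apart from noise and rounding, it uses only the randomness of the column signs. It covers subsampled Fourier, subsampled Hadamard, and partial circulant matrices at any undersampling ratio.

Second, we reduce compressed sensing with these matrices to denoising. The reduction is nonasymptotic and assumes no smoothness, separability, or contraction of the denoiser. For diffusion priors it attains the instance-optimal measurement bound of Jalal et al. (2021) up to logarithmic factors, without sampling the posterior. To our knowledge, this is the first efficient algorithm with that guarantee for structured measurements.

Third, we show that the randomness in the signs is necessary. Consider priors of entropy $k$ and any design with $M$ rows generated from $H$ random bits. Black-box recovery takes exponentially many queries unless $M(M+H+k)\gtrsim kd$. RBP with limited-independence signs attains this trade-off up to logarithmic factors.

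### 1.2. Related Literature

**Recovery with a general prior.** Jalal et al. (2021) show that posterior sampling succeeds with $O(K)$ Gaussian measurements and prove a nearly matching lower bound for each prior. Adcock and Huang (2025) extend the upper bound to other ensembles, including subsampled orthogonal transforms. Rowbottom et al. (2026) study sensor placement in this framework. These guarantees presuppose a posterior sampler, and posterior sampling from learned scores is intractable in general (Gupta et al. 2024). Efficient algorithms are known for locally log-concave priors with a warm start (Xun et al. 2025) and for sparse priors (Lee et al. 2026). We place no structural condition on the prior.

**Denoiser-based algorithms.** State evolution for message passing with Lipschitz denoisers has been proved for Gaussian matrices (Berthier et al. 2020) and rotationally invariant matrices (Fletcher et al. 2018). Dudeja et al. (2023) obtain universality for randomly signed structured matrices with coordinatewise nonlinearities. These results concern proportional asymptotics. Liu et al. (2021) analyze plug-and-play methods under a restricted eigenvalue condition and Lipschitz assumptions. A small training loss implies none of these conditions on the denoiser.

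**Restricted isometries with random signs.** Krahmer and Ward (2011) show that random column signs turn a restricted isometry into a Johnson–Lindenstrauss map. Oymak et al. (2018) use a multiscale isometry condition to embed arbitrary sets. We adopt a condition of that form and the block decomposition of Krahmer and Ward. Their conclusions concern distances, whereas ours concerns a joint distribution.

**Channel simulation and oracle lower bounds.** The permanent identity and norm bound that we use are those of Glynn (2010) and Gurvits (2005). Our passage from bits to Gaussians combines rejection kernels (Brennan et al. 2018) with the Poisson construction for exponentiating a coin (see Dughmi et al. 2021). The limited-independence argument is in the spirit of Haramaty et al. (2018). The lower bound uses a random point set with an uninformative score oracle, as do Xun and Price (2026). It also uses a decoder that rejects atypical inputs, an idea from computational wiretap coding (Ishai et al. 2022).

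**Organization.** Section 2 fixes the access model. Section 3 develops RBP, Section 4 gives its recovery guarantees, and Section 5 treats the randomness of the design. Section 6 discusses limitations. All proofs are in the Appendix.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\odot$ for the entrywise product, and $\operatorname{per}$ for the permanent. For $S\subseteq[d]$, $a_S$ is a subvector and $a^S=\prod_{i\in S}a_i$. The measure $\operatorname{Rad}(a)$ on $\{\pm1\}^d$ gives mass $\prod_i(1+a_ib_i)/2$ to $b$. It is a signed measure if some $|a_i|>1$. The map $\operatorname{clip}_\lambda$ truncates coordinates to $[-\lambda,\lambda]$, and $\operatorname{soft}_\lambda(a)=a-\operatorname{clip}_\lambda(a)$. The vectors $Z$ and $\xi$ are standard Gaussian. The letters $c,C$ denote positive absolute constants, and $\widetilde O$ hides powers of logarithms. Throughout, $d$ exceeds an absolute constant and $\ell=\lceil\log d\rceil$.

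## 2. Diffusion Priors: Preliminaries

### 2.1. Denoisers and Score Error

Let $X\sim\pi$, where $\pi$ is supported in the centered ball of radius $R$. The ideal denoiser is $D(z,\tau)=\mathbb E[X\mid X+\tau Z=z]$. By Tweedie's formula, it is equivalent to the score of $X+\tau Z$. A diffusion model is a measurable approximation $\widehat D$, which an algorithm may evaluate at any $(z,\tau)$. Its excess denoising loss down to noise level $\tau_*$ is

$$
\mathcal E(\tau_*)=\int_0^{1/\tau_*^2}\mathbb E\big\|(\widehat D-D)(X+s^{-1/2}Z,\;s^{-1/2})\big\|^2\,ds .
$$

This is the usual integrated $L^2$ score error, parameterized by the signal-to-noise ratio $s$.

### 2.2. Approximate Covering Numbers

Following Jalal et al. (2021), let $\operatorname{Cov}_{\eta,\delta}(\pi)$ be the smallest number of balls of radius $\eta$ whose union has mass at least $1-\delta$. They show that its logarithm is the number of noisy measurements needed for error $O(\eta)$, up to a logarithm of the signal-to-noise ratio and constant changes in $\eta$ and $\delta$. This is the benchmark for instance optimality.

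## 3. Simulating a Gaussian Observation

### 3.1. Measurement Model and Restricted Isometry

Fix $\Phi\in\mathbb R^{m\times d}$ and a known noise level $\sigma\ge0$. A *pattern* is a pair $(g,y)$ with

$$
y=\Phi(g\odot x)+\sigma\xi,\qquad g\sim\operatorname{Unif}\{\pm1\}^d .
$$

Signs and noise are independent of each other, of $x$, and across patterns. All patterns are acquired nonadaptively. The total number of measurements $M$ is $m$ times the number of patterns.

**Assumption 3.1 (Multiscale restricted isometry).** *The columns $\phi_1,\dots,\phi_d$ of $\Phi$ have unit norm. For an integer $n$ with $\ell\le n\le d$, the Gram matrix $G=\Phi^\top\Phi$ satisfies*

$$
\|G_{SS}-I\|\le\sqrt{|S|/n}\qquad\text{whenever }|S|\le n .
$$

The assumption is deterministic. The parameter $n$ plays the role of an effective number of rows.

**Remark 3.1 (Fourier, Hadamard, and circulant matrices).** Sample $m$ rows of a Fourier or Hadamard matrix independently and uniformly, and normalize the columns. For $\epsilon\in(0,1)$ and $m\ge C\epsilon^{-2}q\log^4d$, the isometry constant of order $q$ is at most $\epsilon$ with probability at least $1-d^{-\log^3d}$ (Foucart and Rauhut 2013, Theorem 12.31). Take $\epsilon=\sqrt{q/(2n)}$ and a union bound over $q\le n$. Then Assumption 3.1 holds with probability at least $1-1/d$ for $m=O(n\log^4d)$. Complex rows are split into real and imaginary parts. The same conclusion for partial Rademacher circulant matrices follows from Krahmer et al. (2014, Theorem 1.1).

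### 3.2. Decoupling by Randomized Rounding

Choose $\beta>0$ with $\beta^2\le c_0/\ell$, and set $\lambda=200\beta\sqrt\ell$. Here $c_0$ is a sufficiently small absolute constant, so that in particular $\lambda\le1/10$. For $\mu\in\mathbb R^d$, define

$$
u=\Phi^\top\{\Phi(g\odot\mu)+\beta\xi\},\qquad v=g\odot u,\qquad b\mid g,\xi\;\sim\;\operatorname{Rad}(\operatorname{clip}_\lambda v). \tag{3.1}
$$

Thus $v$ is the back-projection and $b$ is its randomized rounding.

**Theorem 3.1 (Decoupling).** *Under Assumption 3.1, if $\|\mu\|\le\beta\sqrt n$ and $\|\mu\|_\infty\le\lambda/2$, then*

$$
\operatorname{TV}\big(\operatorname{Law}(b),\operatorname{Rad}(\mu)\big)\le2\beta^2+e^{-\ell}.
$$

The squared norm of $\mu$ may be of order $n/\log d$, so the target can be far from uniform. The mechanism is the identity

$$
\mathbb E\prod_{i\in S}(v_i-\mu_i)=\mu^S\operatorname{per}(G_{SS}-I).
$$

For $q\le n$, the squares of these moments over all $|S|=q$ sum to at most $(q/n)^q\|\mu\|^{2q}/q!\le(e\beta^2)^q$. The ambient dimension does not appear. The proof must also account for clipping and for degrees above $n$, where this estimate fails.

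### 3.3. RBP: Simulation and Recovery

**From bits to a Gaussian.** Given a stream of independent $\pm1$ bits with unknown mean $a$, repeat the following trial. Draw $\zeta$ from the density proportional to $e^{-\zeta^2/2+|\zeta|}$, and draw $N\sim\operatorname{Poisson}(2|\zeta|)$. Read $N$ new bits, and accept $\zeta$ if all of them equal $\operatorname{sign}(\zeta)$. The accepted value is exactly $\mathcal N(a,1)$. We allow at most $9\ell$ trials and $L=O(\ell)$ bits, with $L$ fixed in Lemma EC.3, and return zero if either budget is exhausted.

**Gaussian simulation.** The inputs are a reference point $\bar x$, a level $\tau>0$ with $\tau\ge\sigma/\beta$, and $L+1$ unused patterns. For a pattern $(g,y)$, put

$$
v(\bar x)=g\odot\Phi^\top\Big\{\tau^{-1}\big(y-\Phi(g\odot\bar x)\big)+\sqrt{\beta^2-\sigma^2/\tau^2}\;\xi'\Big\},
$$

where $\xi'$ is fresh standard Gaussian noise. This is the vector $v$ of (3.1) with $\mu=(x-\bar x)/\tau$.

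1. With the first pattern, set $\bar x'=\bar x+\tau\operatorname{soft}_{\lambda/4}(v(\bar x))$. This removes the large coordinates of the residual.
2. With each of the other $L$ patterns, draw a vector from $\operatorname{Rad}(\operatorname{clip}_\lambda v(\bar x'))$.
3. For each coordinate $i$, convert its $L$ bits into $\zeta_i$ as above. Return $\bar x'+\tau\zeta$.

**Proposition 3.1 (Gaussian simulation).** *Under Assumption 3.1, if $\|x-\bar x\|\le\beta\sqrt n\,\tau/20$, the output is within total variation distance $1/10$ of $\mathcal N(x,\tau^2I_d)$.*

**Recovery.** Fix $k\ge1$, $\delta\in(0,1/4)$, and a final level $\tau_*>0$ with $\tau_*\ge\sigma/\beta$. Set

$$
J=\max\Big\{1,\Big\lceil\log_2\frac{R}{3\sqrt k\,\tau_*}\Big\rceil\Big\},\qquad\tau_j=2^{J-j}\tau_*,\qquad B=\lceil6\log(J/\delta)\rceil .
$$

Start from $\widehat x_0=0$. At stage $j=1,\dots,J$, run the simulation $B$ times with reference $\widehat x_{j-1}$ and level $\tau_j$, and denoise each output. Let $\widehat x_j$ be a candidate that lies within $2\sqrt k\,\tau_j$ of more than half of the $B$ candidates, or any candidate if there is none. This is the usual median selection rule (Hsu and Sabato 2016). RBP returns $\widehat x_J$.

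The algorithm makes $JB$ denoiser calls and uses $JB(L+1)$ patterns. Each pattern costs one multiplication by $\Phi$ and one by $\Phi^\top$. For the matrices in Remark 3.1, the work outside the denoiser is $\widetilde O(d)$ arithmetic operations and scalar random draws.

## 4. Signal Recovery

### 4.1. A Denoising-to-Recovery Bound

The first guarantee concerns one fixed signal and involves no prior.

**Theorem 4.1 (Recovery with an arbitrary denoiser).** *Suppose Assumption 3.1 holds, $\beta^2n\ge120^2k$, and $\|x\|\le R$. Let $\mathsf D$ be a measurable, possibly randomized, denoiser such that*

$$
\mathbb P\big\{\|\mathsf D(x+\tau_jZ,\tau_j)-x\|\le\sqrt k\,\tau_j\big\}\ge0.9,\qquad j=1,\dots,J. \tag{4.1}
$$

*Then $\|\widehat x_J-x\|\le3\sqrt k\,\tau_*$ with probability at least $1-\delta$.*

Condition (4.1) is a statement about ordinary Gaussian denoising and can be checked without reference to $\Phi$. With $\beta^2=c_0/\ell$, the theorem needs $n=O(k\log d)$ and permits $\tau_*=O(\sigma\sqrt{\log d})$. When $\sigma=0$, the error halves at each stage for as long as (4.1) holds.

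### 4.2. Instance-Optimal Recovery with a Diffusion Prior

Given a diffusion model $\widehat D$, define $\mathsf D(z,\tau)$ as follows. Draw $s$ uniformly from $[\tau^{-2}/2,\tau^{-2}]$, add Gaussian noise of variance $1/s-\tau^2$ to $z$, and apply $\widehat D(\cdot,s^{-1/2})$. Randomizing the level lets us use the integrated loss directly.

**Corollary 4.1 (Instance-optimal recovery).** *Let $0<\eta\le R/2$ and $K\ge\log\operatorname{Cov}_{\eta,\delta}(\pi)+\log(1/\delta)$. Run RBP with $k=280K$ and $\tau_*=\max\{\eta/\sqrt K,\sigma/\beta\}$. Suppose Assumption 3.1 holds, $\beta^2n\ge120^2k$, and $\mathcal E(\tau_*)\le\delta K$. Then, with probability at least $1-4\delta$ over $X\sim\pi$, the patterns, and the algorithm,*

$$
\|\widehat x_J-X\|\le C\big(\eta+\sigma\sqrt K/\beta\big).
$$

For $K\le cd/\log d$, take $\beta^2=c_0/\ell$ and a matrix from Remark 3.1. The total number of measurements is then

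$$
M=O\big(K\,J\log(J/\delta)\log^6d\big),\qquad J=O(\log(R/\eta)).
$$

In the normalization of Jalal et al. (2021), $\sigma=\sigma_0/\sqrt m$, and the error is $O(\eta+\sigma_0)$, as in their bound for exact posterior sampling. The requirement on the model is mild, since its excess loss may grow in proportion to $K$.

## 5. Randomness of the Measurement Design

### 5.1. A Lower Bound for Every Design

A design is a distribution on a family $\mathcal A$ of $M\times d$ matrices, chosen before the prior. Let $\Pi_A$ be the projection onto the row space of $A$, and define the width

$$
\omega=\mathbb E\sup_{A\in\mathcal A}\|\Pi_AZ\| .
$$

If the design uses $H$ random bits, then $|\mathcal A|\le2^H$, and Gaussian concentration gives $\omega\le\sqrt M+\sqrt{2H}$. The private randomness of the recovery algorithm is not counted.

**Theorem 5.1 (Query lower bound).** *Suppose $C\log d\le k\le d$ and $M(\omega^2+k)\le ckd$. For every randomized algorithm making at most $e^{ck}$ denoiser queries, there are a prior supported on at most $e^k$ unit vectors and a diffusion model with $\mathcal E(0)\le e^{-ck}$ such that, given $A$ and the noiseless measurements $AX$,*

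$$
\mathbb P\{\|\widehat x-X\|\le1/2\}\le1/10 .
$$

Efficient recovery therefore requires $M(M+H+k)\gtrsim kd$. For $M=\widetilde O(k)$ with $k$ below $d$ by a sufficient polylogarithmic factor, this forces $H=\widetilde\Omega(d)$, which is what RBP uses.

**Remark 5.1 (Distance preservation is not enough).** There are Johnson–Lindenstrauss distributions that embed any $e^k$ points using $O(k)$ rows and $O(\log d+k\log k)$ random bits (Kane et al. 2011). Exhaustive search over the support recovers $X$ from these measurements. By Theorem 5.1, no efficient black-box algorithm does so once $d\ge Ck\log k$. The theorem likewise excludes unmodulated Fourier sampling at the instance-optimal rate when $k$ is much smaller than $d$, because that design has $H=O(M\log d)$.

### 5.2. A Matching Design with Limited Independence

Call $g$ *$t$-wise uniform* if every set of at most $t$ coordinates is uniformly distributed. Such a vector can be generated from $O(t\log d)$ bits (Alon et al. 1986).

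**Theorem 5.2 (Limited independence).** *Proposition 3.1, Theorem 4.1, and Corollary 4.1 remain valid when the sign vectors are independent across patterns and each is only $t$-wise uniform, provided that*

$$
t\ge5\ell\big(n+\lceil21\lambda^2d\rceil\big).
$$

Let $C'K\ell\le n\le\sqrt{Kd}$ and $\beta^2=CK/n$, with $C'$ large relative to $C$. Then $t=O(\ell^2Kd/n)$ suffices. The resulting Fourier design has $\widetilde O(n)$ rows, uses $\widetilde O(Kd/n)$ random bits, and attains error $O(\eta+\sigma\sqrt n)$. Together with Theorem 5.1, this shows that the optimal number of random bits is $\widetilde\Theta(Kd/M)$ for $M$ between $K$ and $\sqrt{Kd}$, up to logarithmic factors at the endpoints.

## 6. Conclusion

A multiscale restricted isometry with random column signs suffices to reduce compressed sensing to Gaussian denoising, for every denoiser. The reduction runs in nearly linear time for Fourier-type matrices. Its numbers of measurements and of random design bits are both optimal up to logarithmic factors.

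Several questions remain. RBP uses polylogarithmically many sign patterns, and we do not know whether one pattern suffices. The logarithmic factors have not been optimized. The guarantees hold for each signal under independent Gaussian noise, and they concern recovery rather than posterior sampling. Finally, Theorem 5.1 is a query bound and does not constrain algorithms that inspect the weights of a network.

# Appendix: Technical Proofs

## EC.1. Auxiliary Results

Write $G^\circ=G-I$. For a signed measure $\Delta$ on $\{\pm1\}^d$, let $\widehat\Delta(S)=\sum_b\Delta(b)b^S$. We use three elementary bounds:

$$
\|\Delta\|_1\le\Big(\sum_S\widehat\Delta(S)^2\Big)^{1/2}, \tag{EC.1}
$$

$$
\sum_{|S|=q}(\mu^S)^2\le\frac{\|\mu\|^{2q}}{q!}\le\Big(\frac{e\|\mu\|^2}{q}\Big)^q, \tag{EC.2}
$$

$$
\|G_{SS}\|\le2\lceil|S|/n\rceil. \tag{EC.3}
$$

The first is Cauchy–Schwarz with Parseval's identity, and the second is the multinomial theorem. For the third, split $S$ into sets of size at most $n$ and apply Assumption 3.1 to each resulting summand of $\Phi_S\Phi_S^\top$. We also use that at most $e^{2\ell q}$ subsets of $[d]$ have size at most $q$.

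Next, let $V=\Xi g+\Xi'\xi$ and $\Sigma=\Xi\Xi^\top+\Xi'\Xi'^\top$ for fixed matrices $\Xi,\Xi'$. Then $\mathbb Ee^{\langle a,V\rangle}\le e^{a^\top\Sigma a/2}$. Averaging over $a\sim\mathcal N(0,2\gamma I)$ gives

$$
\mathbb Ee^{\gamma\|V\|^2}\le\det(I-2\gamma\Sigma)^{-1/2}\le e^{2\gamma\operatorname{tr}\Sigma}\qquad\text{for }0\le\gamma\le\frac1{4\|\Sigma\|}. \tag{EC.4}
$$

**Lemma EC.1 (Permanents).**

*(i) For $W\in\mathbb R^{d\times d}$ and $a\in\mathbb R^d$, $\;\mathbb E[g^S(Wg+a)^S]=\operatorname{per}W_{SS}$.*

*(ii) Every $q\times q$ matrix $W$ satisfies $|\operatorname{per}W|\le\|W\|^q$.*

*(iii) If $F$ is bounded and measurable and $f(a)=\mathbb EF(a+\beta\xi)$, then for any directions $a_1,\dots,a_q$,*

$$
|\partial_{a_1}\cdots\partial_{a_q}f|\le\|F\|_\infty\,\beta^{-q}\,\big\{\operatorname{per}(\langle a_i,a_j\rangle)_{i,j}\big\}^{1/2}.
$$

*Proof.* (i) The polynomial $(Wg+a)^S$ has degree at most $|S|$. Its only monomial with nonzero correlation with $g^S$ is therefore $g^S$ itself, whose coefficient is $\operatorname{per}W_{SS}$.

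(ii) By the AM–GM inequality, $\prod_i|(Wg)_i|\le(\|Wg\|^2/q)^{q/2}\le\|W\|^q$. Now apply (i).

(iii) Let $\Lambda_s=\exp(\langle\sum_is_ia_i,\xi\rangle-\|\sum_is_ia_i\|^2/2)$, so that $f(a+\beta\sum_is_ia_i)=\mathbb E[F(a+\beta\xi)\Lambda_s]$. The derivative equals $\beta^{-q}\mathbb E[F(a+\beta\xi)\Lambda']$, where $\Lambda'=\partial_{s_1}\cdots\partial_{s_q}\Lambda_s|_{s=0}$. Since $\mathbb E\Lambda_s\Lambda_{s'}=\exp(\sum_{i,j}s_is_j'\langle a_i,a_j\rangle)$, the second moment of $\Lambda'$ is the stated permanent. Cauchy–Schwarz completes the proof. $\square$

**Lemma EC.2 (Cross-talk).** *In (3.1), let $w=u-g\odot\mu$. If $\|\mu\|\le\beta\sqrt n$ and $1\le|S|=q\le n$, then*

$$
\mathbb E\exp\{\|w_S\|^2/(216\beta^2)\}\le e^q .
$$

*Proof.* Every $U$ with $|U|\le q$ satisfies $\|G^\circ_{SU}\|\le5\sqrt{q/n}$. If $2q\le n$, this is Assumption 3.1 applied to $S\cup U$. Otherwise (EC.3) bounds the norm by $3\le5\sqrt{q/n}$.

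Sort the coordinates by decreasing $|\mu_i|$ into blocks $U_0,U_1,\ldots$ of size $q$, the last possibly smaller. Then $\|\mu_{U_j}\|_\infty^2\le\|\mu_{U_{j-1}}\|^2/q$ for $j\ge1$. Write

$$
w_S=G^\circ_{SU_0}(g\odot\mu)_{U_0}+V,\qquad V=\Xi\,g_{U_0^c}+\beta\Phi_S^\top\xi,\qquad\Xi=G^\circ_{SU_0^c}\operatorname{diag}(\mu_{U_0^c}).
$$

The first term has norm at most $5\beta\sqrt q$. Moreover,

$$
\|\Xi\|^2\le\frac{25q}{n}\sum_{j\ge1}\|\mu_{U_j}\|_\infty^2\le25\beta^2 .
$$

Hence $\Sigma\preceq27\beta^2I_q$, and (EC.4) gives $\mathbb Ee^{\|V\|^2/(108\beta^2)}\le e^{q/2}$. The claim follows from $\|w_S\|^2\le50\beta^2q+2\|V\|^2$. $\square$

**Lemma EC.3 (From bits to a Gaussian).** *There is an integer $L=O(\ell)$ such that, for every $a\in[-1,1]$, the procedure of Section 3.3 has output within total variation distance $2e^{-3\ell}$ of $\mathcal N(a,1)$.*

*Proof.* A bit equals $\operatorname{sign}(\zeta)$ with probability $p=(1+a\operatorname{sign}\zeta)/2$. Given $\zeta$, the acceptance probability is

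$$
\mathbb Ep^N=e^{-2|\zeta|(1-p)}=e^{-|\zeta|+a\zeta}.
$$

Without budgets, the output therefore has density proportional to $e^{-\zeta^2/2+a\zeta}$, which is $\mathcal N(a,1)$.

Each trial accepts with probability $e^{a^2/2}/\mathbb Ee^{|Z_1|}\ge1/(2\sqrt e)>0.3$. So all $9\ell$ trials reject with probability at most $e^{-3\ell}$. Also $\mathbb Ee^N=\mathbb Ee^{2(e-1)|\zeta|}\le e^{C_1}$ for an absolute constant $C_1$. By Markov's inequality, $9\ell$ trials read more than $L=\lceil9C_1+3\rceil\ell$ bits with probability at most $e^{-3\ell}$. $\square$

## EC.2. Proofs

### EC.2.1. Proof of Theorem 3.1

Let $P=\operatorname{Law}(b)$ and $Q=\operatorname{Rad}(\mu)$. Define the events $E_S=\{\|u_S\|>\lambda\sqrt{|S|}\}$. Let $\chi$ be the indicator that no $E_S$ with $|S|=n$ occurs. We pass from $P$ to $Q$ through the signed measures

$$
\widetilde P=\mathbb E[\chi\operatorname{Rad}(v)],\qquad
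\Gamma(b)=Q(b)\sum_{|S|\le n}\mu^S\operatorname{per}(G^\circ_{SS})\prod_{i\in S}\frac{b_i-\mu_i}{1-\mu_i^2}.
$$

*Step 1: a tail estimate.* Let $1\le|S|=q\le n$. On $E_S$ we have $\|\mu_S\|\le\lambda\sqrt q/2<\|u_S\|/2$. Hence $\|u_S\|\le2\|w_S\|$ and $\|w_S\|^2>\lambda^2q/4$. Since $4\le1/(432\beta^2)$, Lemma EC.2 gives

$$
\mathbb E\big[e^{\|u_S\|^2}\mathbf 1_{E_S}\big]\le e^q\exp\Big(-\frac{\lambda^2q}{1728\beta^2}\Big)\le e^{-10\ell q}. \tag{EC.5}
$$

*Step 2: removing the clipping.* Let $S^*=\{i:|u_i|>\lambda\}$. If $S^*$ is empty, the integrands defining $P$ and $\widetilde P$ agree. If $S^*$ is nonempty and $\chi=1$, then $|S^*|<n$, the event $E_{S^*}$ occurs, and

$$
\|\operatorname{Rad}(v)\|_1=\prod_i\max\{1,|u_i|\}\le e^{\|u_{S^*}\|^2}.
$$

By (EC.5) and $d\le e^\ell$,

$$
\|P-\widetilde P\|_1\le\sum_i\mathbb P(E_{\{i\}})+\sum_{1\le|S|\le n}e^{-10\ell|S|}\le4e^{-9\ell}.
$$

*Step 3: comparing $\Gamma$ with $Q$.* The functions $\prod_{i\in S}(b_i-\mu_i)$ are orthogonal under $Q$, with squared norms $\prod_{i\in S}(1-\mu_i^2)$. The terms of $\Gamma$ with $|S|=1$ vanish because $G^\circ$ has zero diagonal. Lemma EC.1(ii), Assumption 3.1, and (EC.2) give

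$$
\|\Gamma-Q\|_1^2\le\sum_{2\le|S|\le n}\operatorname{per}(G^\circ_{SS})^2\prod_{i\in S}\frac{\mu_i^2}{1-\mu_i^2}\le\sum_{q\ge2}\Big(\frac qn\Big)^q\Big(\frac{3\beta^2n}{q}\Big)^q\le16\beta^4 .
$$

Expanding $b_i=(b_i-\mu_i)+\mu_i$ also yields

$$
\widehat\Gamma(S)=\mu^S\sum_{S'\subseteq S,\;|S'|\le n}\operatorname{per}(G^\circ_{S'S'}). \tag{EC.6}
$$

*Step 4: degrees at most $n$.* For $|S|\le n$, the right side of (EC.6) equals $\mu^S\operatorname{per}G_{SS}$. Lemma EC.1(i), applied conditionally on $\xi$ with $W=G\operatorname{diag}(\mu)$, shows that this is $\mathbb Ev^S$.

If $\chi=0$, let $U$ index the $n$ largest $|u_i|$. Then $E_U$ occurs and $|v^S|\le e^{\|u_U\|^2}$. Summing (EC.5) over all $U$ of size $n$,

$$
\big|\widehat{\widetilde P}(S)-\widehat\Gamma(S)\big|\le\mathbb E[(1-\chi)|v^S|]\le e^{-9\ell n}.
$$

The squares of these differences over $|S|\le n$ sum to at most $e^{-16\ell n}$.

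*Step 5: degrees above $n$.* Let $|S|=q>n$. Regard $F=\chi u^S$ as a function of $\Phi(g\odot\mu)+\beta\xi$. When $\chi=1$, the average of $u_i^2$ over $S$ is at most $\lambda^2$. Thus $|F|\le\lambda^q$ by AM–GM.

With $f$ as in Lemma EC.1(iii), put $h(g)=f(\Phi(g\odot\mu))$, so that $\widehat{\widetilde P}(S)=\mathbb E[g^Sh(g)]$. By the fundamental theorem of calculus in each coordinate of $S$, this is an average of the mixed derivative $(\prod_{i\in S}\partial_{g_i})h$ over points of $[-1,1]^d$. That derivative equals $\mu^S(\prod_{i\in S}\partial_{\phi_i})f$. Lemma EC.1(ii)–(iii) and (EC.3) give

$$
\big|\widehat{\widetilde P}(S)\big|\le|\mu^S|\,(\lambda/\beta)^q\,(4q/n)^{q/2}.
$$

Each permanent in (EC.6) has modulus at most one, so $|\widehat\Gamma(S)|\le2^q|\mu^S|$. By (EC.2) and $\beta\le\lambda\le1/10$, for each of the two measures the squared coefficients of degree $q$ sum to at most $(4e\lambda^2)^q\le e^{-2q}$. The coefficients of degree above $n$ therefore have Euclidean norm at most $0.4e^{-n}$ for each measure.

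*Step 6: conclusion.* By (EC.1) and $n\ge\ell$,

$$
\|P-Q\|_1\le4e^{-9\ell}+e^{-8\ell n}+0.8e^{-n}+4\beta^2\le e^{-\ell}+4\beta^2 .
$$

Total variation distance is half of this norm. $\square$

### EC.2.2. Proof of Proposition 3.1

Let $\mu=(x-\bar x)/\tau$. For the first pattern, $v_i=\mu_i+g_iw_i$. Lemma EC.2 with $q=1$ gives $\mathbb Ew_i^{4\ell}\le e\,(2\ell)!\,(216\beta^2)^{2\ell}$. By Markov's inequality,

$$
\mathbb P\{\|w\|_\infty>\lambda/4\}\le de\Big(\frac{16\cdot216\cdot2\ell\beta^2}{\lambda^2}\Big)^{2\ell}\le e^{-\ell}. \tag{EC.7}
$$

Outside this event, $\operatorname{soft}_{\lambda/4}(v_i)$ lies between $0$ and $\mu_i$ and within $\lambda/2$ of $\mu_i$. Hence $\mu'=(x-\bar x')/\tau$ satisfies $\|\mu'\|\le\beta\sqrt n/20$ and $\|\mu'\|_\infty\le\lambda/2$.

Condition on such an $\bar x'$. The $L$ rounded vectors are independent. By Theorem 3.1, their joint law is within $L(2\beta^2+e^{-\ell})$ of $\operatorname{Rad}(\mu')^{\otimes L}$. Under the latter law, Lemma EC.3 shows that $\zeta$ is within $2de^{-3\ell}\le e^{-\ell}$ of $\mathcal N(\mu',I)$. If $\zeta$ has this Gaussian law, then $\bar x'+\tau\zeta\sim\mathcal N(x,\tau^2I)$, whatever the value of $\bar x'$.

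The total error is at most $2L\beta^2+(L+2)e^{-\ell}$. Since $L=O(\ell)$ and $\beta^2\le c_0/\ell$, it is at most $1/20$ for small $c_0$ and large $d$. $\square$

### EC.2.3. Proof of Theorem 4.1

We show by induction that $\|\widehat x_{j-1}-x\|\le6\sqrt k\,\tau_j$. For $j=1$, this follows from the choice of $J$.

Suppose it holds at stage $j$, and condition on the earlier stages. Since $6\sqrt k\le\beta\sqrt n/20$, Proposition 3.1 applies. By (4.1), the $B$ candidates independently lie within $\sqrt k\,\tau_j$ of $x$ with probability at least $0.8$. Hoeffding's inequality shows that more than half of them do so, except with probability $e^{-0.18B}\le\delta/J$.

In that case every such candidate qualifies for selection. Any qualifying candidate is within $2\sqrt k\,\tau_j$ of one of them, because two majorities intersect. Hence $\|\widehat x_j-x\|\le3\sqrt k\,\tau_j$, which equals $6\sqrt k\,\tau_{j+1}$ when $j<J$. A union bound over the stages finishes the proof. $\square$

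### EC.2.4. Proof of Corollary 4.1

In an optimal cover, the balls of mass below $e^{-K}$ have total mass at most $\delta$. So, with probability at least $1-2\delta$, the ball $\mathcal B$ of radius $2\eta$ around $X$ has $\pi(\mathcal B)\ge e^{-K}$. By Markov's inequality, with probability at least $1-\delta$, the excess loss conditional on $X$ is at most $K$. Fix $X=x$ with both properties.

The next calculation is the mismatched estimation identity of Verdú (2010) for a point mass. Let $W_s$ be a Brownian motion in $\mathbb R^d$, and put

$$
\Lambda_s=\int e^{\langle x'-x,W_s\rangle-s\|x'-x\|^2/2}\,\pi(dx'),\qquad D_s=D(x+W_s/s,\;s^{-1/2}).
$$

By Bayes' rule and Itô's formula,

$$
d\log\Lambda_s=\langle D_s-x,dW_s\rangle-\tfrac12\|D_s-x\|^2ds .
$$

The stochastic integrand is bounded. Let $s_*=\tau_*^{-2}$. Restricting the integral defining $\Lambda_{s_*}$ to $\mathcal B$ and using Jensen's inequality,

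$$
\frac12\int_0^{s_*}\mathbb E\|D_s-x\|^2ds=-\mathbb E\log\Lambda_{s_*}\le-\log\pi(\mathcal B)+2s_*\eta^2\le3K .
$$

Adding the excess loss gives

$$
\int_0^{s_*}\mathbb E\|\widehat D(x+s^{-1/2}Z,s^{-1/2})-x\|^2ds\le12K+2K=14K .
$$

For $\tau\ge\tau_*$, the random level in $\mathsf D$ has density $2\tau^2$ on a subinterval of $[0,s_*]$. Hence $\mathbb E\|\mathsf D(x+\tau Z,\tau)-x\|^2\le28K\tau^2$. Markov's inequality gives (4.1) with $k=280K$, and Theorem 4.1 applies. $\square$

### EC.2.5. Proof of Theorem 5.1

*Step 1: the instance.* Draw $N=\lfloor e^k\rfloor$ independent uniform unit vectors $x_1,\dots,x_N$, and let $\pi$ be uniform on them. The function $f(\theta)=\sup_{A\in\mathcal A}\|\Pi_A\theta\|$ is 1-Lipschitz. Its mean on the sphere is $\omega/\mathbb E\|Z\|\le2\omega/\sqrt d$. By concentration on the sphere, there is an absolute constant $C_2\ge4$ such that $\alpha=C_2\sqrt{(\omega^2+k)/d}$ satisfies

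$$
\mathbb P\{f(\theta)>\alpha/2\}\le e^{-2k}
$$

for uniform $\theta$. The event $\mathcal G=\{\max_if(x_i)\le\alpha/2\}$ therefore has probability at least $1-e^{-k}$.

Put $\rho=\frac18\sqrt{k/d}$. For a query $(z,\tau)$, write $s=\tau^{-2}$ and $\theta=z/\|z\|$. Call $x_i$ *visible* if $z\ne0$, $f(\theta)\le\alpha$, and $\langle x_i,\theta\rangle\ge\rho$. Define the model in two regimes.

- For $s\le k/4$, $\widehat D$ is the ideal denoiser $D_0$ of the uniform distribution on the sphere.
- For $s>k/4$, $\widehat D$ is the posterior mean restricted to the visible points, or zero if there are none.

*Step 2: accuracy for $s\le k/4$.* Let $\Lambda_i=\exp(s\langle z,x_i\rangle-s/2)$. Given the points, $z$ has density $\bar\Lambda=N^{-1}\sum_i\Lambda_i$ relative to $\mathcal N(0,\tau^2I)$, and

$$
\bar\Lambda\,(D-D_0)=N^{-1}\sum_i\Lambda_i(x_i-D_0).
$$

For fixed $z$, the summands are independent and centered over the draw of the points. Under $z\sim\mathcal N(0,\tau^2I)$, we have $\mathbb E\Lambda_i^2=e^s$. Changing measure and applying Cauchy–Schwarz gives $\mathbb E\|D-D_0\|\le2\sqrt{e^s/N}$, where the expectation includes the points. Since $\|D-D_0\|\le2$, this regime contributes at most $Cke^{-3k/8}$ to $\mathbb E\,\mathcal E(0)$.

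*Step 3: accuracy for $s>k/4$.* Here $\|\widehat D-D\|^2$ is at most four times the posterior mass of the invisible points. Its expectation is thus at most four times the probability that $X$ is invisible.

Except with probability $2e^{-s/8}$, we have $\langle X,Z\rangle\ge-\sqrt s/2$ and $\|Z\|\le\sqrt d+\sqrt s$. In that case

$$
\langle X,\theta\rangle\ge\frac{\sqrt s/2}{2\sqrt s+\sqrt d}\ge\rho .
$$

Averaged over the points, $\theta$ is uniform, so $\mathbb P\{f(\theta)>\alpha\}\le e^{-2k}$ for every $s$. For large $s$ we need a bound that decays. On $\mathcal G$, the inequality $f(\theta)>\alpha$ forces $2\|Z\|/\sqrt s\ge\|\theta-X\|>\alpha/2$, and hence $\|Z\|>\sqrt{s/d}$. For $s\ge4d^2$, this has probability at most $e^{-s/(8d)}$. Integrating over $s$ and adding Step 2,

$$
\mathbb E[\mathbf 1_{\mathcal G}\,\mathcal E(0)]\le C\big(ke^{-3k/8}+e^{-k/32}+d^2e^{-2k}+de^{-d/2}\big).
$$

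Since $C\log d\le k\le d$, Markov's inequality shows that $\mathcal E(0)\le e^{-ck}$ with probability at least $0.9$ over the points.

*Step 4: the algorithm never sees the signal.* By symmetry, take $X=x_1$. Run the algorithm with a modified model in which $x_1$ is never visible. The queries and output of this run are functions of $A$, $\Pi_Ax_1$, the other points, and the algorithm's coins.

The hypothesis implies $M\le cd$. Given the variables just listed, $x_1^\perp=x_1-\Pi_Ax_1$ is therefore uniform on a sphere of radius at most one in a subspace of dimension at least $d/2$. For every unit vector $\theta$ determined by them, the spherical cap bound gives

$$
\mathbb P\{\langle x_1^\perp,\theta\rangle\ge\rho/2\}\le e^{-d\rho^2/16}=e^{-k/1024}.
$$

Also, $\|\Pi_Ax_1\|\le10\sqrt{M/d}$ with probability at least $0.99$, by Markov's inequality. Take $c$ small. Then, with probability at least $0.98$, this norm bound holds and $\langle x_1^\perp,\theta\rangle<\rho/2$ for the direction of every query and of the output.

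On that event, every query with $f(\theta)\le\alpha$ satisfies

$$
\langle x_1,\theta\rangle<10\alpha\sqrt{M/d}+\rho/2\le\rho,
$$

because $M(\omega^2+k)\le ckd$. Thus $x_1$ is never visible, and the true run coincides with the modified run. The direction of the output has inner product below $10\sqrt{M/d}+\rho/2<\sqrt3/2$ with $x_1$, so $\|\widehat x-x_1\|>1/2$. The same holds if the output is zero.

The success probability averaged over the points is therefore at most $0.02$. By Markov's inequality, the conditional success probability is at most $0.1$ with probability at least $0.8$ over the points. Some point set satisfies both this bound and the conclusion of Step 3. $\square$

### EC.2.6. Proof of Theorem 5.2

The distribution of the signs enters the upper bounds only through (EC.7) and Theorem 3.1. The bound (EC.7) uses a moment of degree $4\ell\le t$ and is unchanged.

Let $P_\nu$ be the law of $b$ in (3.1) when $g$ has a $t$-wise uniform law $\nu$. We show that

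$$
\|P_\nu-P\|_1\le e^{-\ell}\qquad\text{whenever }\|\mu\|\le\beta\sqrt n/20 .
$$

This adds at most $Le^{-\ell}\le1/20$ to the error of $1/20$ obtained in Section EC.2.2. Proposition 3.1 and its consequences then follow. Put $q_0=n+\lceil21\lambda^2d\rceil$ and $r=4\ell q_0$.

*Step 1: high degrees.* Under either law, a coefficient of degree $q$ has modulus at most $\lambda^q$. For $q>q_0$, we have $\binom dq\lambda^{2q}\le(ed\lambda^2/q)^q\le e^{-2q}$. The coefficients of $P_\nu-P$ of degree above $q_0$ therefore have Euclidean norm at most $0.8e^{-q_0}$.

*Step 2: a moment bound.* Let $a=\Phi(g\odot\mu)$ with $g$ uniform, and suppose $\mu\ne0$. Sort the coordinates into blocks of size $n$ as in Lemma EC.2. The first block contributes a vector of norm at most $\sqrt2\|\mu\|$. The other blocks contribute $\Xi g$, where $\|\Xi\|^2\le2\|\mu\|^2/n$ and $\operatorname{tr}\Xi\Xi^\top\le\|\mu\|^2$. Applying (EC.4) with $\gamma=n/(8\|\mu\|^2)$ gives

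$$
\mathbb E\exp\{n\|a\|^2/(16\|\mu\|^2)\}\le e^{n/2}.
$$

The integer $r$ is even, $r\ge n$, and $(r/2)!\le\sqrt{r!}$. Consequently,

$$
\frac{\mathbb E(\|a\|/\beta)^r}{\sqrt{r!}}\le e^{n/2}\Big(\frac{4\|\mu\|}{\beta\sqrt n}\Big)^r\le e^{r/2}5^{-r}\le e^{-r}. \tag{EC.8}
$$

The bound is trivial for $\mu=0$. It also holds under $\nu$, because $\|a\|^r$ is a polynomial of degree $r\le t$ in $g$.

*Step 3: low degrees.* Let $|S|\le q_0$. Put $F(y)=\prod_{i\in S}\operatorname{clip}_\lambda(\phi_i^\top y)$ and $f(a)=\mathbb EF(a+\beta\xi)$. Under either law, the coefficient at $S$ is $\mathbb E[g^Sf(a)]$.

Let $p$ be the Taylor polynomial of $f$ at zero of degree $r-1$. Lemma EC.1(iii), with all $r$ directions equal to $a$, bounds the $r$th derivative along $a$ by $(\|a\|/\beta)^r\sqrt{r!}$. Hence

$$
|f(a)-p(a)|\le(\|a\|/\beta)^r/\sqrt{r!}\,.
$$

The polynomial $g^Sp(a)$ has degree at most $q_0+r\le t$ in $g$, so its mean is the same under both laws. By (EC.8), the two coefficients differ by at most $2e^{-r}$.

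There are at most $e^{2\ell q_0}$ such sets $S$. Since $q_0\ge\ell$, (EC.1) yields

$$
\|P_\nu-P\|_1\le2e^{-3\ell q_0}+0.8e^{-q_0}\le e^{-\ell}.\qquad\square
$$
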